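# Sharp Clipping Bounds for Decentralized PPO: The $N^{-3/4}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the clipping range $\epsilon$ of IPPO and MAPPO must scale with the number of agents $N$. For exact simultaneous updates of tabular policies with an exploration floor, the worst-case long-run equilibrium gap is
$$\Theta\big(\min\{1,\ \epsilon\sqrt N+\epsilon^2N^{3/2}\}\big).$$
The critical range is therefore $N^{-3/4}$. It lies strictly between the $1/N$ obtained by dividing a total variation budget among the agents and the $1/\sqrt N$ that keeps the joint policy in a trust region. The upper bound comes from a new improvement guarantee: the return plus half the surrogate gain is monotone up to a third-order error, even under partial observability. The lower bound is a stateless cooperative game. At $\epsilon=N^{-3/4}$, every update in this game has vanishing joint divergence, yet every iterate has a constant Nash gap and the return falls by a constant infinitely often. With the best fixed clipping range, independent ratios need $\Theta(N^{3/4})$ updates in the worst case.

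## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) trains several decentralized policies to maximize one shared return. Two widely used methods, IPPO [5] and MAPPO [16], apply PPO [13] to all agents at once. Each agent clips its own probability ratio and optimizes as though its teammates were fixed. The teammates are changing too, so each update is computed for an environment that no longer exists when the update takes effect.

Sun, Devlin, Beck, Hofmann and Whiteson [15] asked why such *independent ratios* work under this non-stationarity. They proposed to constrain the sum of the agents' total variation (TV) distances, which suggests a clipping range of order $1/N$. Their experiments show that the best range depends on $N$, and that clipping the joint ratio is less sensitive to $N$. They did not establish whether the iterates approach an equilibrium, or whether $1/N$ is the right scale. The later guarantees that we know of change the algorithm, by updating agents in sequence or by replacing the clip with a penalty.

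In this paper we answer both questions for exact updates. The usual analysis charges every update for second-order interference between agents, at a cost of order $\epsilon^2N$. We show that these costs do not accumulate. A step with bounded ratios can be undone by the next step, so whatever the team loses by overshooting reappears as surrogate gain one update later. Only a third-order error remains. This gives convergence whenever $\epsilon\ll N^{-3/4}$.

We then show that the third-order error does accumulate in some games. We construct a game in which small oscillations of many agents drive the rest of the team around a loop forever. The resulting lower bound matches the upper bound in both $\epsilon$ and $N$.

A small summed TV distance is thus unnecessary for convergence, and a small joint TV distance is insufficient.

## 2 Background

### 2.1 Dec-POMDPs

We consider a finite Dec-POMDP with $N$ agents, horizon $H$ and a random shared return $R\in[0,1]$. An episode contains $K=NH$ individual decisions. At step $h$, agent $k$ holds local information $o$, which may be a state, an observation or a history. We call $c=(k,h,o)$ a *decision point* and discard those that cannot be reached.

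A joint policy $\pi$ assigns an action distribution $\pi_c$ to each decision point, and the agents randomize independently. Every agent has at least two actions. Write
$$J(\pi)=\mathbb E_\pi[R],\qquad d_\pi(c)=\Pr\nolimits_\pi(c\text{ is visited}),\qquad Q_c(a)=\mathbb E_\pi[R\mid c,a].$$
For a set $C$ of decision points, $d_\pi(C)=\sum_{c\in C}d_\pi(c)\le K$. The set $C_k$ of agent $k$'s decision points has $d_\pi(C_k)=H$.

### 2.2 Surrogate Objectives and Equilibrium Gaps

The sum of the agents' surrogate objectives is
$$L_\pi(\tilde\pi)=\sum_c d_\pi(c)\,\langle Q_c,\tilde\pi_c-\pi_c\rangle .$$
It equals the directional derivative $DJ(\pi)[\tilde\pi-\pi]$.

Let $\Pi_\alpha$ be the set of tabular policies with $\pi_c(a)\ge\alpha$ everywhere, where $0<\alpha\le1/2$ is an exploration floor. The *gap* of $\pi\in\Pi_\alpha$ is
$$G(\pi)=\max_k G_k(\pi),\qquad G_k(\pi)=\max_{\pi'\in\Pi_\alpha}\sum_{c\in C_k}d_\pi(c)\,\langle Q_c,\pi'_c-\pi_c\rangle .$$

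For $H=1$, this is exactly the Nash gap: the most that one agent can gain by deviating within $\Pi_\alpha$. For a fully observed Markov game with at most $A$ actions per agent, the performance difference lemma [9] bounds the gain of any unilateral deviation by $M(G(\pi)+\alpha AH)$. Here $M$ bounds the ratio of the state distribution under the deviation to that under $\pi$, as in [11]. Under partial observability, $G$ measures first-order stationarity.

### 2.3 Independent PPO and Multi-Agent PPO

Let $0<\epsilon\le1/2$ and $I=[\ell,1+\epsilon]$. We treat both the *standard* range $\ell=1-\epsilon$ of [13] and the *reciprocal* range $\ell=1/(1+\epsilon)$ of [15]. The independent ratio of a decision is $\lambda=\tilde\pi_c(a)/\pi_c(a)$.

The advantage estimate is $\hat A=R-V$, where the baseline $V$ is determined before the actions of that step are drawn. IPPO computes $V$ from local information, and MAPPO from centralized information. In both cases $\mathbb E[\hat A\mid c,a]$ differs from $Q_c(a)$ by a constant independent of $a$, whether or not the critic is accurate.

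We study two simultaneous updates. Both optimize over $\Pi_\alpha$ unless stated otherwise, and both may break ties arbitrarily.

- The **bounded update** maximizes $L_\pi(\tilde\pi)$ subject to all independent ratios lying in $I$. This is the ratio bounding proposed in [15].
- The **clipped update** places no constraint on the ratios and maximizes the IPPO/MAPPO objective
$$\mathbb E_\pi\sum_{k,h}\min\big(\lambda_{k,h}\hat A_{k,h},\ \mathrm{clip}(\lambda_{k,h},I)\,\hat A_{k,h}\big).$$

Clipping need not restrain a ratio if the advantage estimate always has the same sign. For the clipped update only, we therefore assume the following.

**Assumption 2.1.** There is $\nu\in(0,1]$ such that $\mathbb E[\hat A^+\mid c,a]\ge\nu$ and $\mathbb E[\hat A^-\mid c,a]\ge\nu$ for all $c,a$ at every iteration, where $z^\pm=\max(\pm z,0)$.

If $|\hat A|\le1$, adding an independent fair $\pm2$ coin to $\hat A$ enforces this with $\nu=1/2$. For the bounded update we set $\nu=1$ in all formulas.

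## 3 Clipping Bounds for MARL

We first show what the usual argument gives for joint and independent ratios. We then prove a sharper improvement guarantee, derive convergence from it, and show that the resulting bound is tight.

### 3.1 Optimization with Joint and Independent Ratios

Let $\Delta$ be a direction that sums to zero at each decision point. Write $\Delta_C$ for the direction equal to $\Delta$ on $C$ and zero elsewhere.

**Proposition 3.1.** *Suppose $\pi$ has full support and $|\Delta_c(a)|\le b\,\pi_c(a)$ everywhere. Then at $\pi$, for every set $C$,*
$$|DJ[\Delta]|\le\tfrac12 b\sqrt K,\qquad |D^2J[\Delta_C,\Delta]|\le b^2\sqrt{K\,d_\pi(C)},$$
$$|D^3J[\Delta,\Delta,\Delta]|\le\sqrt{3/2}\;b^3K^{3/2},\qquad |Dd_\pi(C)[\Delta]|\le bK\sqrt{d_\pi(C)} .$$

**Proposition 3.2.** *Let $\pi+\Delta$ be a bounded or clipped update of $\pi\in\Pi_\alpha$, and put $u_c=d_\pi(c)\langle Q_c,\Delta_c\rangle$.*

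*(a) For every distribution $q\ge\alpha$ whose ratios to $\pi_c$ lie in $I$, we have $u_c\ge d_\pi(c)\langle Q_c,q-\pi_c\rangle$. In particular, $u_c\ge0$ and $\sum_{c\in C_k}u_c\ge\frac12\alpha\epsilon\,G_k(\pi)$.*

*(b) $|\Delta_c(a)|\le\epsilon$ for all $c,a$.*

*(c) If a ratio at $c$ leaves $I$, then $\max_aQ_c(a)-\min_aQ_c(a)\ge\nu$ and $u_c\ge\frac12\alpha\epsilon\nu\,d_\pi(c)$.*

The proofs are in Appendices A.1 and A.2.

Consider first a one-step game in which the team maximizes the clipped objective with the *joint* ratio $\prod_k\lambda_k$ and $V=J(\pi)$. That objective is at most $J(\tilde\pi)-J(\pi)$, with equality when the joint ratio stays in $I$. Moving one agent a fraction $\alpha\epsilon/2$ toward its best response keeps the joint ratio in $I$. Each update therefore gains at least $\frac12\alpha\epsilon G$. The average gap over $T$ updates is at most $2/(\alpha\epsilon T)$, for every $N$.

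With independent ratios, the two propositions and a second-order expansion in the style of [12] give only
$$J(\tilde\pi)-J(\pi)\ge\tfrac12\alpha\epsilon\,G(\pi)-\frac{\epsilon^2NH}{2\alpha^2}. \tag{1}$$
This bounds the long-run gap by $O(\epsilon N)$ and recovers the scale $1/N$.

### 3.2 Monotonic Improvement for Independent Ratios

The second-order loss in (1) can occur in a single update, but it is recovered afterwards. To see this, we track the return together with the surrogate gain that is about to be collected. For iterates $\pi_0,\pi_1,\dots$, define
$$U_t=L_{\pi_t}(\pi_{t+1})\ge0,\qquad \Phi_t=J(\pi_t)+\tfrac12U_t .$$

**Theorem 3.3.** *Run bounded updates with the reciprocal range over any compact class of full-support joint policies. Then*
$$\Phi_{t+1}\ge\Phi_t-\tfrac19\,\epsilon^3(NH)^{3/2}.$$
*If $H=1$ and the expected reward is a sum of terms that each involve at most two agents, then $\Phi_{t+1}\ge\Phi_t$.*

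The proof is in Appendix A.3. The policy class is arbitrary, so the theorem allows recurrent networks and parameter sharing. Since $U_T\le\frac12\epsilon\sqrt{NH}$, it implies
$$J(\pi_T)\ge J(\pi_0)-\tfrac14\epsilon\sqrt{NH}-\tfrac19T\big(\epsilon\sqrt{NH}\big)^3 .$$
The term that grows with $T$ is cubic in the joint step size. The corresponding term from (1) is quadratic.

### 3.3 Convergence via Ratio Clipping

For tabular policies, each decision point can be reversed separately. Agents that are still making progress then increase $\Phi$, while agents that have overshot do almost no harm to it. This argument extends to the standard range and to the clipped objective.

**Theorem 3.4.** *For either update, either range, every $\pi_0\in\Pi_\alpha$ and every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}G(\pi_t)\ \le\ \frac{5}{\alpha\epsilon T}+\frac{2H\,\epsilon\sqrt N}{\alpha^3}+\frac{2\,\epsilon^2(NH)^{3/2}}{\alpha^6\nu}.$$

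The proof is in Appendix A.4. For example, $\epsilon=N^{-0.8}$ gives a long-run gap that vanishes as $N\to\infty$. The summed TV distance of an update can then be of order $N^{0.2}$, far outside the centralized trust region of [15].

### 3.4 Non-convergence Above the Threshold

Both $N$-dependent terms in Theorem 3.4 are necessary, even without states, sampling error or critic error.

**Theorem 3.5.** *There are absolute constants $c_0,\epsilon_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\epsilon\le\epsilon_0$ and $\alpha\le1/4$, and take either range. There is a one-step cooperative game with two actions per agent and rewards in $\{0,1\}$, and an initial policy with all probabilities in $[0.49,0.51]$, such that:*

1. *With the exact baseline $V=J(\pi_t)$, Assumption 2.1 holds with $\nu=1/5$. The bounded and clipped updates are unique and coincide.*
2. *For every $t\ge0$,*
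$$G(\pi_t)\ge c_0\min\{1,\ \epsilon\sqrt N+\epsilon^2N^{3/2}\}.$$
3. *If $\epsilon>1/N$, then*
$$\limsup_tJ(\pi_t)-\liminf_tJ(\pi_t)\ge c_0\min\{1,\epsilon^2N^{3/2}\}.$$

The proof is in Appendix A.5. It uses the fact that an agent takes a full step however small its advantage is.

Some groups of agents, the *switches*, sit at the top of their own part of the reward. A tiny signal decides in which direction they step off, and they step back one update later. While displaced, pairs of switches push other groups, the *rotors*, through a three-way interaction. The rotors in turn supply the tiny signals, much as a commutator does in an electric motor. The push can overcome a reward slope of order $\epsilon^2N^{3/2}$. It carries the rotors around a loop too quickly for four individual agents, the *probes*, to keep up.

At $\epsilon=N^{-3/4}$, consecutive joint policies have KL divergence $O(N\epsilon^2)=O(N^{-1/2})$. Their TV distance is thus $O(N^{-1/4})$, and training still fails.

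**Corollary 3.6.** *Fix $H$, $\alpha\le1/4$ and, for the clipped update, $\nu\le1/5$. Let $N\ge N_0$ and $\epsilon\le\epsilon_0$. The supremum of $\limsup_T\frac1T\sum_{t<T}G(\pi_t)$ over all games and runs is*
$$\Theta\big(\min\{1,\ \epsilon\sqrt N+\epsilon^2N^{3/2}\}\big).$$
*It tends to zero as $N\to\infty$ if and only if $\epsilon N^{3/4}\to0$. For each sufficiently small fixed $\delta$, the worst-case number of updates needed to reach $G\le\delta$, minimized over $\epsilon\le\epsilon_0$, is $\Theta(N^{3/4})$.*

The proof is in Appendix A.6.

## 4 Related Work

The closest work is Sun et al. [15]. The question, the comparison of joint and independent ratios, and the reciprocal range all come from that paper. They use the range to bound a TV distance, whereas our argument uses its symmetry.

Kuba et al. [10] show by example that simultaneous improvements can lower the return. They obtain guarantees by updating agents in sequence, as do Zhong et al. [18]. Su and Lu [14] note that IPPO lacks a convergence guarantee and design a penalized surrogate that has one. Zhao and Li [17] compare joint and independent ratios through the mean and variance of the gradient estimator.

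For Markov potential games, independent gradient methods have iteration bounds linear in $N$ [6, 11]. Natural gradient methods reduce this to $\sqrt N$ or better, using regularization or instance-dependent constants [1, 3]. Their steps shrink with the advantage. Exactly optimized clipping lacks this property, so those analyses do not apply to it.

Two ideas from other areas are related to our proofs. Synchronous threshold networks with symmetric weights have an energy that depends on two consecutive states [7, 8]. The pairwise case of Theorem 3.3 is an analogue of that energy. Work on the edge of stability shows that period-two oscillations produce a slow drift through third derivatives [2, 4]. There the drift reduces sharpness. Our construction makes it circulate indefinitely.

## 5 Discussions

**Independent and joint ratios.** In one-step games, exact joint clipping reaches a fixed gap in $O(1)$ updates, while independent clipping needs $\Theta(N^{3/4})$. This separation is consistent with the experiments of [15]. It ignores two costs of joint ratios: their objective is nonconcave, and their estimates have higher variance [17].

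**Critics and sampling.** The bounds are the same for IPPO and MAPPO, apart from $\nu$. They assume exact expectations, exact maximization and unbiased advantages. Finite batches and the bias of bootstrapped local critics are not covered.

**Worst-case games.** The game in Theorem 3.5 depends on $N$ and $\epsilon$, and its constants are far from practical. The theorem limits what can be guaranteed from the number of agents alone. Particular tasks may tolerate much larger ranges.

**Other clipping rules.** The upper bound uses that the range is symmetric to first order. We leave open the thresholds for strongly asymmetric ranges and for ranges that change during training.

## 6 Conclusion

We proved matching upper and lower bounds on the long-run gap of exact IPPO and MAPPO. Second-order interference between agents cancels over time because steps with bounded ratios are reversible. Third-order interference can accumulate without end. Together these facts place the critical clipping range at $N^{-3/4}$.

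## References

[1] P. Alatur, A. Barakat, N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

[2] S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. ICML, 2022.

[3] S. Cen, F. Chen, Y. Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. CDC, 2022.

[4] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[5] C. Schroeder de Witt et al. Is independent learning all you need in the StarCraft multi-agent challenge? arXiv:2011.09533, 2020.

[6] D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. ICML, 2022.

[7] E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. Discrete Mathematics 30, 1980.

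[8] E. Goles, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. Discrete Applied Mathematics 12, 1985.

[9] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[10] J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. ICLR, 2022.

[11] S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. ICLR, 2022.

[12] J. Schulman et al. Trust region policy optimization. ICML, 2015.

[13] J. Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

[14] K. Su, Z. Lu. Decentralized policy optimization. arXiv:2211.03032, 2022.

[15] M. Sun, S. Devlin, J. Beck, K. Hofmann, S. Whiteson. Trust region bounds for decentralized PPO under non-stationarity. AAMAS, 2023. arXiv:2202.00082.

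[16] C. Yu et al. The surprising effectiveness of PPO in cooperative, multi-agent games. arXiv:2103.01955, 2021.

[17] Z. Zhao, S. Li. Aggregate in the advantage, not the ratio: A canonical-form analysis of cooperative multi-agent policy optimization. arXiv:2607.17924, 2026.

[18] Y. Zhong et al. Heterogeneous-agent reinforcement learning. JMLR 25, 2024.

## A Appendix

### A.1 Proof of Proposition 3.1

Order the $K$ decisions $(c_i,a_i)$ of an episode by step and then by agent. Put
$$X_i=\frac{\Delta_{c_i}(a_i)}{\pi_{c_i}(a_i)},\qquad Y_i=X_i\,\mathbf 1[c_i\in C].$$
Under $\pi$, both sequences are martingale differences bounded by $b$. Hence
$$\mathbb E\Big(\sum_i X_i\Big)^2\le b^2K,\qquad \mathbb E\Big(\sum_i Y_i\Big)^2=\mathbb E\sum_i Y_i^2\le b^2d_\pi(C).$$
For small $s,s'$, a change of measure gives
$$J(\pi+s\Delta+s'\Delta_C)-\tfrac12=\mathbb E_\pi\Big[\big(R-\tfrac12\big)\prod_i(1+sX_i+s'Y_i)\Big].$$
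The first bound follows from $|R-\frac12|\le\frac12$ and Cauchy–Schwarz.

The coefficient of $ss'$ in the product is $(\sum X_i)(\sum Y_i)-\sum Y_i^2$. Its expected absolute value is at most $b^2\sqrt{Kd_\pi(C)}+b^2d_\pi(C)\le2b^2\sqrt{Kd_\pi(C)}$. This proves the second bound.

Let $e_j$ denote the elementary symmetric polynomial of degree $j$. The summands of
$$e_j(X_1,\dots,X_n)=\sum_{i\le n}X_i\,e_{j-1}(X_1,\dots,X_{i-1})$$
are orthogonal, so induction gives $\mathbb Ee_j^2\le\binom njb^{2j}$. The third derivative equals $6\,\mathbb E[(R-\frac12)e_3]$. Its absolute value is therefore at most $3b^3\sqrt{K^3/6}$.

Finally, let $n_C\le K$ count the visits to $C$. The same change of measure gives $Dd_\pi(C)[\Delta]=\mathbb E[n_C\sum X_i]$. The last bound follows because $\mathbb En_C^2\le Kd_\pi(C)$. ∎

### A.2 Proof of Proposition 3.2

Over $\Pi_\alpha$, both objectives separate across decision points. For the bounded update, the first claim of (a) and claim (b) are immediate, and (c) is vacuous.

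For the clipped update, fix $c$ and drop it from the notation. Let $P(a)=\mathbb E[\hat A^+\mid c,a]$ and $M(a)=\mathbb E[\hat A^-\mid c,a]$. Then $\bar A=P-M$ equals $Q$ up to a constant. The new distribution $\tilde\pi$ maximizes
$$F(q)=\sum_a\Big[P(a)\min\{q(a),(1+\epsilon)\pi(a)\}-M(a)\max\{q(a),\ell\pi(a)\}\Big].$$
We have $F(q)\le\langle\bar A,q\rangle$, with equality when all ratios lie in $I$. For any such $q\ge\alpha$,
$$\langle\bar A,\tilde\pi\rangle\ge F(\tilde\pi)\ge F(q)=\langle\bar A,q\rangle .$$
This is the first claim of (a). For either update, the remaining claims of (a) follow by taking $q=\pi$ and $q=\pi+\frac12\alpha\epsilon(\pi'-\pi)$ with $\pi'\ge\alpha$. The ratios of the latter lie in $[1-\epsilon/2,1+\epsilon/2]\subset I$.

The slope of $F$ in $q(a)$ is $P(a)$ below the range, $\bar A(a)$ inside it, and $-M(a)$ above it. Suppose $\tilde\pi$ had one action above the range and another below it. Moving a little mass from the first to the second would increase $F$, which is impossible. So either all increases or all decreases stay in range. The total mass moved is then at most $\epsilon$, which proves (b).

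For (c), first suppose that $a$ is above the range. Let $a'$ be any action with $\Delta(a')<0$. Moving mass from $a$ to $a'$ cannot increase $F$, so $M(a)+\bar A(a')\le0$. Hence
$$Q(a)-Q(a')\ge P(a)\ge\nu .$$
Form $q$ from $\pi$ by giving mass $\alpha\epsilon/2$ to $a$, taken from the losing actions in proportion to their losses. Since $\Delta(a)>\alpha\epsilon$, this $q$ respects the floor. Its ratios lie in $I$, so (a) gives $u_c\ge\frac12\alpha\epsilon\nu\,d_\pi(c)$.

Now suppose that $a'$ is below the range, and take any $a$ with $\Delta(a)>0$. Optimality gives $P(a')-\bar A(a)\le0$, so $Q(a)-Q(a')\ge M(a')\ge\nu$. Also $|\Delta(a')|>(1-\ell)\alpha\ge\alpha\epsilon/2$. Apply (a) to the distribution obtained from $\pi$ by moving mass $\alpha\epsilon/2$ from $a'$ to $a$. ∎

### A.3 Proof of Theorem 3.3

Let $\Delta=\pi_{t+1}-\pi_t$ and $\psi(s)=J(\pi_t+s\Delta)$. The segment need not lie in the policy class. The trapezoid rule gives
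$$\psi(1)-\psi(0)\ge\tfrac12\big(\psi'(0)+\psi'(1)\big)-\tfrac1{12}\max_{[0,1]}|\psi'''| .$$
We have $\psi'(0)=U_t$. If $|\Delta|\le b(\pi_t+s\Delta)$ for all $s\in[0,1]$, Proposition 3.1 yields
$$\Phi_{t+1}-\Phi_t\ge\tfrac12\big(U_{t+1}+\psi'(1)\big)-\tfrac19b^3K^{3/2}. \tag{2}$$

For the reciprocal range we may take $b=\epsilon$, because $|\lambda-1|\le\epsilon\min(1,\lambda)$ on $I$. This range is closed under $\lambda\mapsto1/\lambda$, so $\pi_t$ is feasible for the update at $\pi_{t+1}$. Therefore
$$U_{t+1}\ge L_{\pi_{t+1}}(\pi_t)=-\psi'(1),$$
and the first claim follows. In the pairwise case $\psi$ is quadratic, so the trapezoid rule is exact. ∎

### A.4 Proof of Theorem 3.4

By Proposition 3.2(b), inequality (2) holds with $b=\epsilon/\alpha$ for both updates and both ranges. Define
$$u_c=DJ(\pi_t)[\Delta_{\{c\}}],\qquad v_c=DJ(\pi_{t+1})[\Delta_{\{c\}}],$$
and let $u'_c\ge0$ be the surrogate gain at $c$ in the next update. Then
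$$U_{t+1}+\psi'(1)=\sum_c(u'_c+v_c).$$
Write $u(C)$ and $v(C)$ for sums over $C$. Proposition 3.1 gives
$$v(C)\ge u(C)-b^2\sqrt K\,\max_{s\in[0,1]}\sqrt{d_{\pi_t+s\Delta}(C)} . \tag{3}$$

Suppose the ratios of update $t$ at $c$ lie in $I$. The distribution $\pi_{t+1,c}-(1-\epsilon)\Delta_c$ respects the floor. Its ratios to $\pi_{t+1,c}$ are
$$1+(1-\epsilon)(1/\lambda-1)\in\big[\tfrac1{1+\epsilon},1+\epsilon\big]\subset I .$$
Proposition 3.2(a) then gives $u'_c\ge-(1-\epsilon)v_c$.

Among the decision points with $v_c<0$, let $C_{\rm in}$ contain those whose ratios all lie in $I$, and let $C_{\rm out}$ contain the rest. For every agent $k$,
$$\sum_c(u'_c+v_c)\ \ge\ \sum_cv_c^++\epsilon\,v(C_{\rm in})+v(C_{\rm out})\ \ge\ v(C_k)+\epsilon\,v(C_{\rm in})+v(C_{\rm out}).$$

We bound the three terms in turn. Choose $k$ to attain $G(\pi_t)$. By (3) and Proposition 3.2(a),
$$v(C_k)\ge\tfrac12\alpha\epsilon\,G(\pi_t)-b^2H\sqrt N,\qquad \epsilon\,v(C_{\rm in})\ge-\epsilon b^2K=-\alpha b^3K .$$
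Put $d=d_{\pi_t}(C_{\rm out})$. By the last bound of Proposition 3.1, the maximum in (3) for $C_{\rm out}$ is at most $\sqrt d+bK/2$. Using Proposition 3.2(c) and then minimizing over $d$,
$$v(C_{\rm out})\ge\tfrac12\alpha\epsilon\nu d-b^2\sqrt{Kd}-\tfrac12b^3K^{3/2}\ge-\frac{b^3K}{2\alpha^2\nu}-\tfrac12b^3K^{3/2}.$$

Substituting into (2) gives
$$\Phi_{t+1}-\Phi_t\ge\frac{\alpha\epsilon}4G(\pi_t)-\frac{b^2H\sqrt N}2-\Big(\frac19+\frac\alpha2+\frac14+\frac1{4\alpha^2\nu}\Big)b^3K^{3/2}.$$
On the other hand,
$$\Phi_T-\Phi_0\le1+\tfrac14b\sqrt K\le\tfrac54+\tfrac14b^3K^{3/2}.$$
Since $\alpha\le1/2$ and $\nu\le1$, the coefficient in parentheses plus $1/4$ is at most $1/(2\alpha^2\nu)$. Summing over $t<T$ and dividing by $\alpha\epsilon T/4$ proves the theorem. ∎

### A.5 Proof of Theorem 3.5

**Step 1: the update rule.** Actions are $a_i\in\{-1,1\}$, and a policy is described by the means $m_i=\mathbb Ea_i$. The reward will be Bernoulli with mean $f(a)\in[0.45,0.55]$.

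Assumption 2.1 then holds with $\nu=1/5$, because $0.45^2>1/5$. An agent's two $Q$-values differ by at most $0.1$. By Proposition 3.2(c), the clipped update stays in range, so it is a bounded update.

An agent with $\partial J/\partial m_i\ne0$ moves as far as possible in the direction of that derivative. Away from the floor, the step lengths are
$$\text{up: }\min\{\epsilon(1+m),(1-\ell)(1-m)\},\qquad \text{down: }\min\{\epsilon(1-m),(1-\ell)(1+m)\}.$$
We use three consequences.

- Every such step has length between $\epsilon(1-|m|-\epsilon)$ and $\epsilon$.
- For the reciprocal range, the up and down maps are inverse to each other.
- For the standard range, both lengths equal $\epsilon(1-|m|)$.

Since $\alpha\le1/4$, the floor permits every $m\in[-1/2,1/2]$.

**Step 2: moments of a group.** A *group* consists of $n$ agents with a common mean $m$ that enter $f$ symmetrically. Put
$$Z=n^{-1/2}\sum_{i\in\text{group}}a_i,\qquad \eta=\epsilon\sqrt n,\qquad \rho=e^{-1/2},\qquad \partial=n^{-1/2}\frac{d}{dm}.$$
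All members of a group move in the direction of $\partial J$, so they keep a common mean whenever $\partial J\neq0$.

Below, $o(1)$ denotes a quantity that tends to zero as $\eta\to0$ and $n\to\infty$, uniformly over the policies considered. Its rate may depend on the constant $r$ chosen in Step 4. Constants in $O(\cdot)$ are absolute. All estimates thus hold for $\eta\le\eta_0$ and $n\ge n_0$, with absolute $\eta_0$ and $n_0$.

For $q\in\{1,2\}$,
$$\mathbb Ee^{\mathrm iqZ}=\big(\cos(q/\sqrt n)+\mathrm i\,m\sin(q/\sqrt n)\big)^n .$$
For $|m|\le1/2$, expanding the logarithm and differentiating the exact formula give
$$\mathbb Ee^{\mathrm iqZ}=e^{\mathrm iq\sqrt n\,m-q^2(1-m^2)/2}+o(1),\qquad \partial\,\mathbb Ee^{\mathrm iqZ}=\mathrm iq\,\mathbb Ee^{\mathrm iqZ}+o(1). \tag{4}$$

Now let $q=1$ and $m=\epsilon y$ with $|y|\le2$. The base of the power has argument $\arctan(m\tan n^{-1/2})$. Its $n$th and $(n-1)$th powers both have modulus $\rho+o(1)$ and argument $\eta y(1+o(1))$. Therefore
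$$\mathbb E\sin Z=\rho\eta\,(y+o(1)),\qquad \partial\,\mathbb E\sin Z=\rho+o(1),\qquad \partial\,\mathbb E\cos Z=-\rho\eta\,(y+o(1)). \tag{5}$$

Finally, let $\chi$ be any function of the joint action with $|\chi|\le1$. The score of $m$ has variance $n/(1-m^2)$. For $|m|\le1/2$, Cauchy–Schwarz gives
$$|\partial\,\mathbb E\chi|\le2. \tag{6}$$

**Step 3: the case $\epsilon\le1/N$.** Use one group of $n=N-1$ agents and one further agent $a_0$, so that $\eta\le N^{-1/2}$. Let
$$f=\tfrac12+\tfrac1{40}(\cos Z+a_0\sin Z),\qquad m_*=\frac{\epsilon}{2+\epsilon}.$$
For either range, a down step takes $m_*$ to $-m_*$, and an up step takes it back.

Start the group at $m_*$ and agent $0$ at $-m_*$. By (5) and $\epsilon=o(\eta)$, the group has $\partial J=-\rho\eta(1+o(1))/80$. Agent $0$ has derivative $\rho\eta(1+o(1))/80$. Both means therefore change sign, and by symmetry they do so at every update.

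At each iteration, agent $0$ can gain at least $\eta/300$ by moving to $1/2$ or to $-1/2$. Since $\epsilon^2N^{3/2}\le\epsilon\sqrt N$ in this case, the theorem follows.

**Step 4: the game for $\epsilon>1/N$.** Set $\kappa=10^{-4}$, and let $r\le\kappa/100$ be a sufficiently small absolute constant. Take
$$n=\min\big\{\lfloor(N-4)/18\rfloor,\ \lfloor\eta_0^2/\epsilon^2\rfloor\big\},\qquad \mu=\kappa\min\{1,\eta^2\sqrt n\}.$$
For suitable $N_0$ and $\epsilon_0$, we have $n\ge n_0$, $\eta\le\eta_0$, $\epsilon\le r^2/2$, and
$$\mu=\Omega\big(\min\{1,\epsilon^2N^{3/2}\}\big). \tag{7}$$

The agents have the following roles. Any remaining agents are idle.

- There are two *rotor* groups $j\in\{1,2\}$. Rotor $j$ has mean $x_j$, phase $\theta_j=\sqrt n\,x_j$ and average action $X_j=Z_j/\sqrt n$.
- For each rotor $j$, offset $\varphi\in\{0,45^\circ\}$ and parity $p\in\{0,1\}$, there is a pair $(g,g')$ of *switch* groups. Their means are $\epsilon y_g$ and $\epsilon y_{g'}$. This makes eight pairs.
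- There are four single agents $a_{j,\sigma}$, the *probes*, with $j\in\{1,2\}$ and $\sigma=\pm1$.

Let $\mathrm{sat}(z)=\max\{-1,\min\{1,z\}\}$ and $P(z)=z-r\,\mathrm{sat}(2z/r)$. The function $P$ is odd and 1-Lipschitz, and $|P(z)|\le r/2$ for $|z|\le3r/2$. Define
$$w_1(x)=-x_2-\tfrac12P(x_1),\qquad w_2(x)=x_1-\tfrac12P(x_2),\qquad S_j(x)=\mathrm{sat}\big(w_j(x)/r^2\big).$$
The mean reward is $f=\frac12+\frac1{500}F+\tau\sum_ia_i$, where
$$\begin{aligned}F={}&\sum_{\text{pairs}}\Big[\cos Z_g+\cos Z_{g'}-\sin Z_g\,\sin Z_{g'}\,\cos(2Z_j+2\varphi)\Big]\\&+\kappa\eta\sum_{\text{pairs}}\Big[S_j(X)\cos(Z_j+\varphi)\,\sin Z_g+\sin(Z_j+\varphi)\,\sin Z_{g'}\Big]\\&+\mu\Big[10X_1+\sum_{j,\sigma}a_{j,\sigma}\big(\sigma X_j-\tfrac r4\big)\Big].\end{aligned}$$
Since $|F|<25$, we have $f\in[0.45,0.55]$ for small $\tau$.

Initially $x=(r/2,r/2)$, the switches of parity $p$ have $y=p$, and all other means are zero.

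The term with $\tau$ only removes ties. The policies reachable by maximal steps form a countable set that does not depend on $\tau$. Changing $\tau$ shifts every partial derivative of $J$ by the same amount. So for all but countably many $\tau$, no partial derivative vanishes on this set. We choose such a $\tau\in(0,\mu\epsilon^2/N)$, which makes every update unique. Its effect is absorbed by the error terms below.

**Step 5: derivatives.** Suppose $|x_j|\le2r$ for both rotors and $|y|\le2$ for all switches. For a pair attached to rotor $j$, define
$$B_g=\rho_j\,S_j(x)\cos(\theta_j+\varphi),\qquad B_{g'}=\rho_j\sin(\theta_j+\varphi),$$
where $\rho_j=e^{-(1-x_j^2)/2}\in[0.6,0.61]$.

The function $S_j$ is Lipschitz, and $\mathbb E|X-x|=O(n^{-1/2})$. By (4), the expectations of the rotor factors in the second line of $F$ are $B_g+o(1)$ and $B_{g'}+o(1)$. Also $|\mathbb E\cos(2Z_j+2\varphi)|\le0.14$. Since the groups act independently, (5) gives
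$$\frac{\partial_g\mathbb EF}{\rho\eta}=\kappa B_g-y_g+e_g,\qquad |e_g|\le\frac{|y_{g'}|}{10}+o(1). \tag{8}$$
The same formula holds with $g$ and $g'$ exchanged.

For a rotor, (4) and (5) give
$$\frac{\partial_j\mathbb EF}{\eta^2}=\beta_j\sum_{\text{pairs of }j}y_g\,y_{g'}\sin(2\theta_j+2\varphi)+e_j,\qquad |e_j|\le76\kappa+o(1), \tag{9}$$
where $\beta_j=2\rho^2e^{-2(1-x_j^2)}\ge0.09$. To bound $e_j$, note that each of the sixteen terms in the second line of $F$ contributes at most $\kappa\eta\cdot2\eta\cdot2$ to $|\partial_j\mathbb EF|$, by (5) and (6). The third line contributes at most $12\mu/\sqrt n\le12\kappa\eta^2$.

**Step 6: the switches steer the rotors.** Say that a switch of parity $p$ *rests* at times $t\equiv p\pmod2$ and is *displaced* at other times. Call time $t$ *regular* if $|x_j|\le2r$ for both rotors and $|y|\le\kappa/50$ for every resting switch.

Time $0$ is regular. Let $t^*\le\infty$ be the first irregular time. This step and the next concern updates made at times $t<t^*$.

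A displaced switch has $\big||y|-1\big|\le\kappa/25$, because it either rested one step earlier or is at its initial value. By (8), it next steps back toward zero.

For a resting switch, $|e_g-y_g|\le0.022\kappa+o(1)$. So it steps in the direction of $B_g$ whenever $|B_g|\ge0.06$.

Let $t\ge1$, and suppose that $S_j=s\in\{-1,1\}$ at time $t-1$. Consider the two pairs of rotor $j$ that rest at time $t-1$. Let $\theta$ be the rotor's phase at that time.

If $|\sin(2\theta+2\varphi)|\ge0.2$, then $|\cos(\theta+\varphi)|$ and $|\sin(\theta+\varphi)|$ are both at least $0.1$. Both switches of that pair then follow their signals. At time $t$, the product $y_gy_{g'}$ has the sign of $s\sin(2\theta+2\varphi)$.

At least one offset has $|\sin(2\theta+2\varphi)|\ge1/\sqrt2$. The phase changes by at most $\eta$ in one update. Hence $s$ times the sum in (9) at time $t$ is at least
$$\frac{1-\kappa/10}{\sqrt2}-0.2\Big(1+\frac\kappa{10}\Big)-2\Big(\frac\kappa{50}\Big)^2-o(1)\ \ge\ 0.5 .$$
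The third term accounts for the two pairs that rest at time $t$. Since $0.09\cdot0.5>76\kappa$, we obtain the following rule.

> If $S_j=s\in\{-1,1\}$ at time $t-1$, then rotor $j$ moves in direction $s$ at time $t$.

One update changes $w_j$ by at most $3\epsilon/2\le r^2$. So for $t\ge1$, rotor $j$ moves in the direction of $w_j$ whenever $|w_j|\ge2r^2$.

**Step 7: the rotors travel around a loop.** Rotor steps have length $\epsilon(1+O(r))$. The field $w$ commutes with the rotation $(x_1,x_2)\mapsto(-x_2,x_1)$, so it suffices to follow a quarter of the loop. Start from
$$|x_1-x_2|\le2\epsilon,\qquad x_1+x_2=r+\xi,\qquad |\xi|\le r/100 .$$
This holds at time $1$ with $|\xi|\le2\epsilon$.

While $x_2\ge0.4r$ and $|x_1|\le r$, we have $w_1\le-0.15r$. Then $x_1$ decreases by at least $0.9\epsilon$ per update. It follows that $w_2$ decreases by at least $0.4\epsilon$ per update, whichever way $x_2$ moves. The motion therefore has three stages.

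1. While $w_2\ge2r^2$, the coordinate $x_2$ increases, and $x_1+x_2=r+\xi+O(r^2)$.
2. The strip $|w_2|<2r^2$ is crossed in $O(r^2/\epsilon)$ updates. In it, $|x_1|\le r/4+2r^2$, so $x_2>r/2$ and $P(x_2)=x_2-r$. Solving $w_2=O(r^2)$ gives $x_1=\xi/3+O(r^2)$ and $x_2=r+2\xi/3+O(r^2)$.
3. Both coordinates then decrease, with $x_2-x_1=r+\xi/3+O(r^2)$, until $x_1+x_2$ first becomes nonpositive.

For small $r$, the conditions $x_2\ge0.4r$ and $|x_1|\le r$ hold throughout. The final position is a rotated starting position, with $\xi$ replaced by $\xi/3+O(r^2)$. By induction, $\xi=O(r^2)$ in every quarter.

Thus $x$ circles the diamond $|x_1|+|x_2|=r$ and stays within $O(r^2)$ of it. Each side takes $(r+O(r^2))/\epsilon$ updates, except the first, which is half as long. Along a side, both coordinates are monotone, and each $S_j$ is constantly $1$ or constantly $-1$. Each corner takes $O(r^2/\epsilon)$ updates. In particular, $|x_j|\le2r$ still holds at time $t^*$ if that time is finite.

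**Step 8: every time is regular.** The first resting value of a switch is $y=0$ or $y=\epsilon$. For the reciprocal range, the switch returns to exactly this value after each displacement. Hence $t^*=\infty$.

For the standard range, suppose a resting switch steps in direction $\zeta=\pm1$ from $y$ to $y'$ and then steps back. By Step 1, its next resting value is
$$y+\zeta\epsilon\,(|y'|-|y|),\qquad\text{where }1-\kappa\le|y'|-|y|\le1 . \tag{10}$$

Suppose that $t^*<\infty$ and that some resting switch has $y>\kappa/50$ at that time. The case $y<-\kappa/50$ is symmetric.

Consider the preceding $W=\lfloor\kappa/(200\epsilon)\rfloor$ rests of this switch. By (10), they all exist and all have $y\ge3\kappa/200$. By (8), an upward step from one of them requires $B\ge0.013-o(1)$.

Along a side, $B=\rho_j\cos(\theta_j+\text{constant})$. An upward step thus requires this cosine to be at least $0.02$. That holds on less than a $0.494$ fraction of the circle. Between consecutive rests on a side, $\theta_j$ moves monotonically by $2\eta(1+O(r))$. In each complete turn of $\theta_j$, the fraction of upward steps is therefore at most $0.494+O(r)+o(1)$.

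Corners account for an $O(r)$ fraction of the $W$ rests. The window meets $O(1/r)$ sides, and the incomplete turns on each side contain $O(1/\eta)$ rests. Since $W=\Theta(\sqrt n/\eta)$, these form an $o(1)$ fraction.

For small $r$, the overall fraction of upward steps is thus at most $0.495$. By (10), the net change in $y$ over the window is at most
$$W\epsilon\,\big(0.495-0.505(1-\kappa)\big)<0 .$$
So $y$ already exceeded $\kappa/50$ at the start of the window. This contradicts the definition of $t^*$, and hence $t^*=\infty$.

**Step 9: the gap and the return.** Probe $(j,\sigma)$ has derivative $\mu(\sigma x_j-r/4)/500+\tau$. By Step 7, this is positive for at most $1.6r/\epsilon$ consecutive updates. Such stretches are separated by at least $2.4r/\epsilon$ updates in which it is negative.

The probe's mean starts at zero and rises by at most $1.6r$ in a positive stretch. In the following negative stretch, it falls by at least $0.9\epsilon$ per update until it is nonpositive. Hence it never exceeds $1.6r$.

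At every time, some $(j,\sigma)$ has $\sigma x_j\ge r/2-O(r^2)$. That probe has derivative at least $\mu r/2500$. Moving its mean to $1/2$ shows that
$$G(\pi_t)\ge0.4\cdot\frac{\mu r}{2500}\qquad\text{for all }t.$$
With (7) and $\epsilon\sqrt N\le\epsilon^2N^{3/2}$, this proves claim 2.

By (5), the expectation of the first two lines of $F$ varies over time by only $O(\eta^2)=o(\mu)$. In the third line, $10x_1$ varies by $20r-O(r^2)$ on each circuit. The expected sum over the probes has absolute value at most $3r+O(r^2)$. So $J$ varies by at least $\mu r/50$ on every circuit, which proves claim 3. ∎

### A.6 Proof of Corollary 3.6

Theorem 3.4 and the trivial bound $G\le H$ give the upper bound on the long-run gap. Theorem 3.5 gives the lower bound. For $H>1$, pad its game with idle steps and pay the reward at the end.

For the number of updates, take $\epsilon$ to be a sufficiently small constant multiple of $N^{-3/4}$. Theorem 3.4 then gives an iterate with $G\le\delta$ within $O(N^{3/4})$ updates.

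Conversely, let $\delta<\min\{c_0,1/80\}$. If $\epsilon\ge N^{-3/4}$, the run in Theorem 3.5 never reaches $G\le\delta$. If $\epsilon<N^{-3/4}$, take $f=\frac12+a_1/20$ and start from the uniform policy. The gap is at least $1/80$ while $m_1\le1/4$, which lasts for at least $\lfloor1/(4\epsilon)\rfloor=\Omega(N^{3/4})$ updates. ∎
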